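\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{On the Rate of Homogenization for Norm and Time Optimal\\ Null Control of the One-Dimensional Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the one-dimensional heat equation with a bounded, measurable, uniformly positive diffusion coefficient of period $\eps$. The state is steered exactly to zero by controls which act on an interval and are measured in the space--time supremum norm. B\'arcena-Petisco and Tucsnak proved that the solutions of the norm-optimal and time-optimal problems converge as $\eps\to0$. We obtain rates of convergence.

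The minimal norm converges at the rate $O(\eps)$, and for no nonconstant coefficient can this order be improved. The minimal time converges at the same rate for almost every amplitude bound and for every sufficiently small one, and at least logarithmically for the others. Away from the final time, the norm-optimal controls converge at an algebraic rate, as do the time-optimal controls outside the exceptional set of bounds. The proof transfers exact null controls between the oscillating and the homogenized equations with a delay of order $\eps$.
\end{abstract}

\section{Introduction}

Fix $K\ge1$, a measurable function $a:\R\to[K^{-1},K]$ of period $1$, and an interval $I=(\alpha_0,\beta_0)$ with $0\le\alpha_0<\beta_0\le1$. Initial states and controls are real-valued. Given $\eps>0$ and $z^0\in L^2(0,1)$, we write $z_\eps(\cdot;z^0,u)$ for the solution of
\begin{equation}\label{eq:heat}
\left\{\begin{aligned}
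&\partial_tz-\partial_x\bigl(a(x/\eps)\partial_xz\bigr)=u\chi_I&&(t>0,\ 0<x<1),\\
&z(t,0)=z(t,1)=0,\qquad z(0,\cdot)=z^0 .
\end{aligned}\right.
\end{equation}
For $\eps=0$ the coefficient is understood to be the harmonic mean $a_0=(\int_0^1a^{-1})^{-1}$.

The minimal norm in time $\tau>0$ and the minimal time under the bound $M>0$ are
\begin{align*}
N_\eps(\tau)=N_\eps(\tau;z^0)&=\inf\bigl\{\|u\|_{L^\infty((0,\tau)\times I)}:\ z_\eps(\tau;z^0,u)=0\bigr\},\\
\tau_\eps^*(M)&=\inf\bigl\{\tau>0:\ z_\eps(\tau;z^0,u)=0\text{ for some $u$ with }\|u\|_{L^\infty}\le M\bigr\}.
\end{align*}
For $z^0\ne0$, B\'arcena-Petisco and Tucsnak \cite[Theorems 1.1 and 1.2]{BT} showed that these problems have unique optimal controls $u_\eps^\tau$ and $u_\eps^*(M)$, which are bang-bang. They also showed that the optimal values converge as $\eps\to0$, and that the controls converge in $L^p$ for $p<\infty$. Their theorems give no rate.

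Our first result gives the exact order of convergence of the minimal norm.

\begin{theorem}\label{thm:norm}
\begin{enumerate}
\item[\rm(i)] Let $0<\tau_1<\tau_2$. There is $C=C(K,I,\tau_1,\tau_2)$ such that
\begin{equation}\label{eq:main}
|N_\eps(\tau)-N_0(\tau)|\le C\eps\|z^0\|_{L^2(0,1)}
\qquad(\eps>0,\ \tau\in[\tau_1,\tau_2],\ z^0\in L^2(0,1)).
\end{equation}
\item[\rm(ii)] Fix $\tau>0$ and $z^0\neq0$. For every compact set $\cK\subset[0,\tau)\times\overline I$ there are $\gamma\in(0,1/2]$ and $C>0$ such that, for small $\eps$,
\begin{equation}\label{eq:controls}
\|u_\eps^\tau-u_0^\tau\|_{L^p(\cK)}\le C\eps^{\gamma/p}\qquad(1\le p<\infty).
\end{equation}
One can take $\gamma=1/2$ if $\cK$ avoids a certain set $\mathcal Z$, which is independent of $\eps$ and has finitely many points in $[0,s]\times\overline I$ for each $s<\tau$.
\item[\rm(iii)] Suppose that $a$ is not almost everywhere constant and that $z^0(x)=\sin\pi x$. There is a sequence $\eps_n\to0$ such that, for every sufficiently large $\tau$,
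\[
\liminf_{n\to\infty}\ \eps_n^{-1}|N_{\eps_n}(\tau)-N_0(\tau)|>0 .
\]
\end{enumerate}
\end{theorem}

The second result says that the oscillations affect the minimal time no more than a change of order $\eps$ in the amplitude bound does.

\begin{theorem}\label{thm:time}
Fix $z^0\in L^2(0,1)\setminus\{0\}$.
\begin{enumerate}
\item[\rm(i)] Let $0<M_1<M_2$. There is $C>0$ such that, for small $\eps$,
\begin{equation}\label{eq:sandwich}
\tau_0^*(M+C\eps)\le\tau_\eps^*(M)\le\tau_0^*(M-C\eps)\qquad(M_1\le M\le M_2),
\end{equation}
\begin{equation}\label{eq:L1Linf}
\|\tau_\eps^*-\tau_0^*\|_{L^1(M_1,M_2)}\le C\eps,\qquad
\sup_{[M_1,M_2]}|\tau_\eps^*-\tau_0^*|\le\frac{C}{|\log\eps|}.
\end{equation}
\item[\rm(ii)] There is a set $\mathcal M\subset(0,\infty)$ of full measure, containing all sufficiently small $M$, such that
\[
\tau_\eps^*(M)=\tau_0^*(M)+O(\eps)\qquad\text{for each }M\in\mathcal M .
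\]
For these $M$, the difference $u_\eps^*(M)-u_0^*(M)$ obeys the estimates of Theorem \ref{thm:norm}{\rm(ii)} with $\tau=\tau_0^*(M)$. If $z^0$ is a multiple of some $\sin k\pi x$, one can take $\mathcal M=(0,\infty)$.
\item[\rm(iii)] In the situation of Theorem \ref{thm:norm}{\rm(iii)}, we have $\liminf_n\eps_n^{-1}|\tau_{\eps_n}^*(M)-\tau_0^*(M)|>0$ for every sufficiently small $M$.
\end{enumerate}
\end{theorem}

We do not know whether $\mathcal M=(0,\infty)$ for every $z^0$, nor whether an algebraic rate for the controls holds up to the final time. The exponent in \eqref{eq:controls} is not claimed to be optimal.

The homogenization of null controls for the heat equation goes back to L\'opez and Zuazua \cite{LZ}. They treated an oscillating density in one dimension and proved that the controls of least $L^2$ norm are bounded and converge. Jena and Sufian \cite{JS} obtained results of this kind for coupled systems. Alessandrini and Escauriaza \cite{AlE} showed that in one dimension the cost of null controllability does not depend on the regularity of the coefficients, and Apraiz and Escauriaza \cite{ApE} treated bounded controls on measurable sets. For the uncontrolled equation, error estimates of order $\eps$ are due to Meshkova and Suslina \cite{MS}.

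For the general theory of time-optimal controls and their relation to norm-optimal ones we refer to \cite{WZ,WWXZ} and, for pointwise constraints, to \cite{T}. Stability has mostly been studied for targets with nonempty interior. This is the setting of Yu \cite{Yu} for perturbed potentials, of Tucsnak, Wang and Wu \cite{TWW} for oscillating coefficients, and of the discretization estimates of Bonifacius, Pieper and Vexler \cite{BPV}. The closest work to ours is \cite{BT}, where the target is a point. We know of no earlier algebraic rate for the homogenization of optimal exact null controls of a heat equation.

The estimate \eqref{eq:main} does not follow by inserting the bound of \cite{MS} in the argument of \cite{BT}. There, the homogenized control is applied to the oscillating equation, and the residual state is removed during a final interval of length $\delta$. The residual has size $\eps$, and the cost of removing it is bounded by $C\eps e^{C/\delta}$. This forces $\delta\gtrsim1/|\log\eps|$, which corresponds to the second bound in \eqref{eq:L1Linf}. We instead convert a trajectory of one equation which ends at rest into a trajectory of the other which ends at rest, with a delay $O(\eps)$. The conversion raises the amplitude of the control by $O(\eps)$, except in layers of width $\sqrt\eps$ at the ends of $I$, where it raises it by $O(\sqrt\eps)$. We then prove that the homogenized minimal norm is Lipschitz with respect to the ends of $I$. By convexity, the layers cost only the product of their width and their height.

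Several ingredients are classical. We use the harmonic coordinate, as in \cite{AlE}. Outside $I$ we recover the state from its boundary flux, which is the idea of the flatness method \cite{MRR}. The resulting growth in frequency is compensated by an entire multiplier, as in the moment method \cite{FR}, built as an infinite convolution \cite[Section 1.3]{H}. Inside $I$ we use a weighted double Steklov average; see \cite{P} for iterated Steklov smoothing in homogenization. The passage from values to controls through sublevel sets of an adjoint state is standard for bang-bang problems \cite{DH,BPV}.

Section \ref{sec:rough} collects estimates for rough coefficients. Section \ref{sec:hom} establishes two stability properties of the homogenized problem. The transfer of null controls and the proof of Theorem \ref{thm:norm} occupy Section \ref{sec:norm}, and Theorem \ref{thm:time} is proved in Section \ref{sec:time}. The multiplier is constructed in the Appendix.

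After rescaling time and enlarging $K$, we assume from now on that $a_0=1$. We write $\|\cdot\|$ for the $L^2$ norm in space and $\|\cdot\|_\infty$ for the supremum norm in all variables. The positive constants $c,C$ do not depend on $\eps$.

\section{Observability and resolvent estimates for rough coefficients}\label{sec:rough}

Write $z_\eps(t;z^0,u)=\T_t^\eps z^0+\Phi_t^\eps u$. We use two known estimates.

The first is \cite[Corollary 2.4]{BT}; see also \cite{AlE,ApE}. For the Dirichlet heat equation on $(0,1)$ with any measurable diffusion coefficient between $K^{-1}$ and $K$, every $z^0$ is steered to zero in time $\tau$ by a control, supported in a given interval, with
\begin{equation}\label{eq:cost}
\|u\|_\infty\le Ce^{C/\tau}\|z^0\|.
\end{equation}
Here $C$ depends only on $K$ and on a lower bound for the length of that interval.

The second is \cite[Theorem 4.2]{MS}, in the form given in \cite[Proposition 4.2]{BT}. For small $\eps$ and all $t>0$,
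\begin{equation}\label{eq:MS}
\|\T_t^\eps-\T_t^0\|_{\mathcal L(L^2)}\le C\eps t^{-1/2}e^{-ct},
\qquad\text{and hence}\qquad
\|\Phi_t^\eps u-\Phi_t^0u\|\le C\eps\|u\|_\infty ,
\end{equation}
with constants depending only on $K$.

\subsection{Equations with a variable density}

A \emph{configuration} is a quadruple $S=(L,J,\rho,T)$, where $J=(\alpha,\beta)\subset(0,L)$, $T>0$, and $\rho$ is measurable with $K^{-1}\le\rho\le K$. For $f\in L^2(\R)$ it defines the system
\begin{equation}\label{eq:string}
\rho z_t-z_{yy}=\rho u\chi_J,\qquad z(t,0)=z(t,L)=0,\qquad \rho z(0,\cdot)=f\ \text{ on }(0,L).
\end{equation}
We call $u$ a \emph{null control for $(S,f)$} if $z(T)=0$, and we let $\cN(S,f)$ be the infimum of $\|u\|_\infty$ over such controls. Controls and initial states are extended by zero.

Fix $\tau\in[\tau_1,\tau_2]$ and set $S_0=(1,I,1,\tau)$. We say that $S$ is \emph{$\kappa$-close} to $S_0$ if
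\[
|L-1|+|\alpha-\alpha_0|+|\beta-\beta_0|+|T-\tau|\le\kappa,
\]
and if moreover $\alpha=0$ when $\alpha_0=0$, and $\beta=L$ when $\beta_0=1$. All configurations below are $\kappa$-close to $S_0$ for a small $\kappa$, and constants in estimates about them depend only on $K,I,\tau_1,\tau_2$. An endpoint of $J$ other than $0$ and $L$ is called \emph{inner}. We denote by $J[r]$ the interval obtained by moving each inner endpoint outwards by $r$, or inwards by $|r|$ if $r<0$.

The operator $A_\rho=-\rho^{-1}\partial_y^2$ with Dirichlet conditions is self-adjoint in $L^2(\rho\dd y)$. Let $(\lambda_k,e_k)$ be its eigenpairs, and let $\cA(S)$ be the real span of the functions $e^{\lambda_kt}e_k(y)$, extended by zero to $y\notin(0,L)$. Put
\[
\|\varphi\|_S=\int_0^T\!\!\int_J|\varphi|\rho\dd y\dd t .
\]
A bounded function $u$ on $(0,T)\times J$ is a null control for $(S,f)$ exactly when
\begin{equation}\label{eq:moment}
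\iint u\varphi\rho\dd y\dd t+\int f\varphi(0)\dd y=0\qquad(\varphi\in\cA(S)).
\end{equation}
By the Hahn--Banach theorem, a linear form on $\cA(S)$ bounded by $\eta\|\varphi\|_S$ can be written as $\iint u\varphi\rho$ with $\|u\|_\infty\le\eta$. Hence $\cN(S,f)$ is attained, and
\begin{equation}\label{eq:dual}
\cN(S,f)=\sup\Bigl\{\Bigl|\int f\varphi(0)\dd y\Bigr|:\ \varphi\in\cA(S),\ \|\varphi\|_S=1\Bigr\}.
\end{equation}
In the variable $x=\int_0^y\rho$, equation \eqref{eq:string} is in divergence form with coefficient $\rho$. After a dilation, \eqref{eq:cost} therefore applies to it. In particular $\cN(S,f)\le C\|f\|$.

\begin{lemma}\label{lem:smooth}
For $\varphi\in\cA(S)$ we have $|\varphi|+|\varphi_t|+|\varphi_y|+|\varphi_{ty}|\le C\|\varphi\|_S$ on $(-\infty,3T/4]\times(0,L)$.
\end{lemma}

\begin{proof}
By \eqref{eq:cost} and \eqref{eq:dual} on the time interval $(7T/8,T)$, we have $\|\varphi(7T/8)\|\le C\|\varphi\|_S$. The spectral theorem then bounds $\|A_\rho\varphi(t)\|$ and $\|A_\rho^2\varphi(t)\|$ for $t\le3T/4$. It remains to use $\varphi_t=A_\rho\varphi$ and $\|g\|_{W^{1,\infty}}\le C\|A_\rho g\|$.
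\end{proof}

Now let $h(x)=\int_0^xa(x'/\eps)^{-1}\dd x'$. Since $a_0=1$, we have $h(x+\eps)=h(x)+\eps$ and $|h(x)-x|\le\eps$. The substitution $y=h(x)$ turns \eqref{eq:heat} into \eqref{eq:string} for
\[
S_\eps=(L_\eps,J_\eps,\rho_\eps,\tau),\qquad L_\eps=h(1),\quad J_\eps=h(I),\quad\rho_\eps(h(x))=a(x/\eps).
\]
This configuration is $3\eps$-close to $S_0$. The new datum $f_\eps$ satisfies $\int f_\eps g\dd y=\int z^0\,(g\circ h)\dd x$ for all $g$. So Lemma \ref{lem:smooth} and \eqref{eq:dual} give
\begin{equation}\label{eq:reduction}
|N_\eps(\tau)-\cN(S_\eps,z^0)|\le C\eps\|z^0\|.
\end{equation}
The density $\rho_\eps$ has period $\eps$ and mean $1$. Thus there is an $\eps$-periodic function $\theta$ with
\begin{equation}\label{eq:theta}
\rho_\eps-1=\theta'',\qquad|\theta'|\le C\eps,\qquad|\theta|\le C\eps^2 .
\end{equation}

\subsection{Estimates in the frequency domain}

For $\lambda\in\mathbb C$ we use the notation
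\[
\mu=(1+|\lambda|)^{1/2},\qquad\psi(\mu)=\min\{\eps^2\mu^3,\mu\},\qquad
\Sigma=\bigl\{\operatorname{Re}\lambda>-K^{-1}(1+|\operatorname{Im}\lambda|)\bigr\}.
\]
Let $\ell\le2$, $g\in H_0^1(0,\ell)$ and $\lambda\in\Sigma$. Put $P=\int|g'|^2$ and $R=\int\rho|g|^2$. Poincar\'e's inequality gives $R\le KP/2$, and clearly $|\operatorname{Im}\lambda|R\le|P+\lambda R|$. Hence $\operatorname{Re}(P+\lambda R)\ge P/2-|P+\lambda R|$, so that $P\le4|P+\lambda R|$. It follows that
\begin{equation}\label{eq:coercive}
\|g'\|^2+\mu^2\|g\|^2\le C|P+\lambda R|.
\end{equation}
We also recall that
\begin{equation}\label{eq:agmon}
\|g\|_\infty^2\le2\|g\|\|g'\|\le\mu^{-1}\bigl(\|g'\|^2+\mu^2\|g\|^2\bigr).
\end{equation}

\begin{lemma}\label{lem:resolvent}
For $\lambda\in\Sigma$ and $g\in L^\infty(0,L)$, the function $Z=(\lambda+A_\rho)^{-1}g$ satisfies
\[
\mu^2\|Z\|_\infty+\|Z''\|_\infty\le C\|g\|_\infty .
\]
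\end{lemma}

\begin{proof}
Fix $y_0$, and let $b(y)=e^{-c\mu|y-y_0|}$ and $W=bZ$. Testing $\lambda\rho Z-Z''=\rho g$ with $b^2\overline Z$ gives
\[
\Bigl|\int|W'|^2+\lambda\int\rho|W|^2\Bigr|\le K\|bg\|\|W\|+2c\mu\|W\|\|W'\|+c^2\mu^2\|W\|^2 .
\]
For small $c$, \eqref{eq:coercive} yields $\|W'\|^2+\mu^2\|W\|^2\le C\mu^{-2}\|bg\|^2\le C\mu^{-3}\|g\|_\infty^2$. By \eqref{eq:agmon}, $|Z(y_0)|\le C\mu^{-2}\|g\|_\infty$. The equation then gives the bound for $Z''$.
\end{proof}

Let $s_\rho(\lambda,\cdot)$ solve $s''=\lambda\rho s$ with $s(0)=0$ and $s'(0)=1$. It is entire in $\lambda$, and by Gronwall's inequality its $W^{2,\infty}(0,2)$ norm is at most $Ce^{C\mu}$. By \eqref{eq:coercive}, $s_\rho(\lambda,\ell)\ne0$ for $\lambda\in\Sigma$ and $0<\ell\le2$.

\begin{lemma}\label{lem:ratio}
Let $\{\rho_1,\rho_2\}=\{1,\rho_\eps\}$ and $\ell_0>0$. There is $C_1=C_1(K,\ell_0)$ such that
\[
\Bigl|\frac{s_{\rho_2}(\lambda,\ell)}{s_{\rho_1}(\lambda,\ell)}-1\Bigr|\le C_1\eps^2\mu^3e^{C_1\psi(\mu)}
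\qquad(\lambda\in\Sigma,\ \ell_0\le\ell\le2).
\]
\end{lemma}

\begin{proof}
For $0\le\sigma\le1$ let $\rho=1+\sigma\theta''$ and $s=s_\rho(\lambda,\cdot)$. Let $r$ solve the same equation with $r(\ell)=0$ and $r'(\ell)=-1$, so that $s'r-sr'=s(\ell)$. With $\dot s=\partial_\sigma s$ we have $(\dot s'r-\dot sr')'=\lambda\theta''sr$. Therefore
\begin{equation}\label{eq:logder}
\frac{\dot s(\ell)}{s(\ell)}=\lambda\int_0^\ell\theta''g\dd y,\qquad\text{where } g=\frac{sr}{s(\ell)}.
\end{equation}
We claim that $|g|\le C/\mu$, $|g'|\le C$ and $|g''|\le C\mu$.

Let $G$ be the Dirichlet Green function of $\lambda\rho-\partial_y^2$ on $(0,\ell)$ with pole $y_0$, so that $G(y_0)=g(y_0)$. By \eqref{eq:coercive} and \eqref{eq:agmon}, $\|G\|_\infty^2\le C\mu^{-1}|G(y_0)|$. Thus $|G|\le C/\mu$, and $|G''|\le C\mu$ away from $y_0$. By interpolation, $|G'|\le C$ on the longer of the two sides of $y_0$. The jump of $G'$ has modulus $1$, so both one-sided derivatives at $y_0$ are bounded. Their sum is $g'(y_0)$.

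Next, $k=s'r'/s(\ell)$ satisfies
\[
g''=2\lambda\rho g+2k,\qquad k'=\lambda\rho g'.
\]
By the first identity, the mean of $k$ over any interval of length $\ell_0/\mu$ is $O(\mu)$. By the second, $|k'|\le C\mu^2$. Hence $|k|\le C\mu$, and the claim follows.

Since $g(0)=g(\ell)=0$, two integrations by parts and \eqref{eq:theta} bound the integral in \eqref{eq:logder} by $C\eps^2\mu$. It is also bounded directly by $C/\mu$. Integrating in $\sigma$, we see that the quotient in the statement is $e^\Lambda$ with $|\Lambda|\le C_1\psi(\mu)$. Finally, $|e^\Lambda-1|\le|\Lambda|e^{|\Lambda|}$.
\end{proof}

Only \eqref{eq:theta} and the bounds on $\rho_\eps$ were used, so the lemma also holds for $\rho_\eps(L-\cdot)$.

\section{Stability results for the homogenized problem}\label{sec:hom}

We first show that, for constant density, the minimal norm is Lipschitz with respect to the configuration. Dilations alone do not suffice, because they preserve the proportions of $J$ and of its complement. The additional operation is to insert or delete a short segment in the middle of $J$.

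\begin{proposition}\label{prop:lip}
If $S$ has density $1$ and is $\kappa$-close to $S_0$, with $\kappa$ small, then
\[
|\cN(S,f)-\cN(S_0,f)|\le C\kappa\|f\|\qquad(f\in L^2(\R)).
\]
\end{proposition}

\begin{proof}
Let $\|f\|=1$. It suffices to prove that $\cN(S',f)\le\cN(S,f)+C\kappa$ for any two such configurations $S=(L,(\alpha,\beta),1,T)$ and $S'=(L',(\alpha',\beta'),1,T')$. We begin with three special cases. In each of them we use \eqref{eq:dual}, with $\varphi\in\cA(S')$ and $\|\varphi\|_{S'}=1$.

\emph{Step 1. Change of the final time.} Increasing $T$ does not increase $\cN$. If only $T$ changes and $T'=T-\eta$ with $\eta>0$, put $\widetilde\varphi(t)=\varphi(t-\eta)$. Lemma \ref{lem:smooth} gives $\|\widetilde\varphi\|_S\le1+C\eta$ and $|\widetilde\varphi(0)-\varphi(0)|\le C\eta$. So $\cN(S',f)\le\cN(S,f)+C\eta$.

\emph{Step 2. Dilation.} If $S'=(\sigma L,\sigma J,1,\sigma^2T)$, put $\widetilde\varphi(t,y)=\varphi(\sigma^2t,\sigma y)$. Then $\widetilde\varphi\in\cA(S)$, $\|\widetilde\varphi\|_S=\sigma^{-3}$ and $|\widetilde\varphi(0)-\varphi(0)|\le C|\sigma-1|$. So $\cN(S',f)\le\cN(S,f)+C|\sigma-1|$.

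\emph{Step 3. Change of the length of $J$.} Let $S'=(L+\eta,(\alpha,\beta+\eta),1,T)$, with $\eta$ small and of either sign. Let $u$ be an optimal null control for $(S,f)$, with state $z$. Then
\begin{equation}\label{eq:grad}
\|z_y(t)\|_\infty\le Ct^{-3/4}(T-t)^{1/2}\qquad(0<t<T).
\end{equation}
Indeed, by odd reflection the Dirichlet heat semigroup $\T_t$ on $(0,L)$ satisfies
\[
\|\partial_y\T_t\|_{L^2\to L^\infty}\le Ct^{-3/4},\qquad
\|\partial_t^j\partial_y\T_t\|_{L^\infty\to L^\infty}\le Ct^{-j-1/2}\quad(j=0,1).
\]
Duhamel's formula gives \eqref{eq:grad} for $t\le T/2$. Since $\int_0^\infty\min\{s^{-1/2},rs^{-3/2}\}\dd s=4r^{1/2}$, it also shows that $z_y$ is $\frac12$-H\"older in time on $[T/2,T]$. As $z(T)=0$, \eqref{eq:grad} follows.

Let $J_*$ be the middle third of $J$. Take a smooth $\xi:\R\to[0,1]$ equal to $1$ to the left of $J_*$ and to $0$ to its right. For a function $g$ on $(0,L)$, set $\widetilde g=\xi g+(1-\xi)g(\cdot-\eta)$ on $(0,L+\eta)$. Then $\widetilde z$ satisfies the Dirichlet conditions, vanishes at time $T$, and solves
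\[
\widetilde z_t-\widetilde z_{yy}=\widetilde u-2\xi'd_y-\xi''d,\qquad\text{where } d=z-z(\cdot,\cdot-\eta).
\]
The function $\widetilde u$ is supported in $(\alpha,\beta+\eta)$ and $|\widetilde u|\le\cN(S,f)$. Testing with $\varphi$ and using \eqref{eq:grad}, we get
\begin{equation}\label{eq:cut}
\Bigl|\int\widetilde f\varphi(0)\dd y\Bigr|\le\cN(S,f)+C|\eta|\int_0^T\!\!\int_{J_*}t^{-3/4}(T-t)^{1/2}\bigl(|\varphi|+|\varphi_y|\bigr)\dd y\dd t .
\end{equation}

The last integral is bounded. For $t\le T/2$ this follows from Lemma \ref{lem:smooth}. For $t>T/2$ and $y\in J_*$, the interior gradient estimate for the backward heat equation reads
\[
|\varphi_y(t,y)|\le Cr^{-4}\int_t^{t+r^2}\!\!\int_{y-r}^{y+r}|\varphi|,\qquad r=c(T-t)^{1/2}.
\]
The points $(t,y)$ whose cylinder contains a given point $(t',y')$ have $T-t$ comparable to $T-t'$, and they fill a set of measure $O((T-t')^{3/2})$. By Fubini's theorem, $\int_{T/2}^T\int_{J_*}(T-t)^{1/2}|\varphi_y|\le C\|\varphi\|_{S'}$.

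Finally, $\varphi(0)$ is Lipschitz on $\R$ and is $O(|\eta|)$ for $y\ge L$. A change of variables then gives $\int\widetilde f\varphi(0)=\int f\varphi(0)+O(|\eta|)$. Hence \eqref{eq:cut} implies $\cN(S',f)\le\cN(S,f)+C|\eta|$.

\emph{Step 4. The general case.} Choose $\sigma=1+C\kappa$ such that $\sigma\alpha\ge\alpha'$ and $\sigma(L-\beta)\ge L'-\beta'$, and dilate $S$ by $\sigma$. Enlarge the control interval to $(\alpha',\sigma L-L'+\beta')$, which does not increase $\cN$. Step 3 with $\eta=L'-\sigma L$, followed by Step 1, leads to $S'$.
\end{proof}

The second result says that nearly optimal controls are close to the optimal one.

\begin{proposition}\label{prop:stab}
Fix $\tau>0$ and $z^0\ne0$. There is a closed discrete subset $\mathcal Z$ of $(-\infty,\tau)\times\R$ with the following property. For every compact $\cK\subset[0,\tau)\times\overline I$ there are $C>0$ and $\gamma\in(0,1/2]$, with $\gamma=1/2$ if $\cK\cap\mathcal Z=\emptyset$, such that
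\[
\|u-u_0^\tau\|_{L^1(\cK)}\le C\eta^\gamma
\]
whenever $0<\eta\le1$ and $u$ is a null control for $(S_0,z^0)$ with $\|u\|_\infty\le N_0(\tau)+\eta$.
\end{proposition}

\begin{proof}
Put $N=N_0(\tau)>0$. By \eqref{eq:dual} there are $\varphi_n\in\cA(S_0)$ of norm $1$ with $-\int z^0\varphi_n(0)\to N$. As in Lemma \ref{lem:smooth}, $\varphi_n(s)$ is bounded in $L^2$ for every $s<\tau$. Regard the $\varphi_n$ as sine series on $\R$. A subsequence then converges locally uniformly on $(-\infty,\tau)\times\R$ to a real-analytic solution $\varphi$ of $\varphi_t+\varphi_{xx}=0$. It satisfies $\|\varphi\|_{S_0}\le1$ and $\int z^0\varphi(0)=-N$, so $\varphi\not\equiv0$.

By \eqref{eq:moment}, the integrals of the nonnegative functions $(N+\eta)|\varphi_n|-u\varphi_n$ over $(0,\tau)\times I$ tend to $\eta$. Fatou's lemma gives
\[
\int_0^\tau\!\!\int_I|\varphi|\,(N+\eta-u\operatorname{sgn}\varphi)\le\eta .
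\]
The same argument with $\eta=0$ shows that $u_0^\tau=N\operatorname{sgn}\varphi$. Therefore $\int_0^\tau\int_I|\varphi||u-u_0^\tau|\le2\eta$.

By analyticity, $\cK$ is covered by finitely many discs on each of which some directional derivative of $\varphi$, of order at most $\nu$, is bounded away from zero. Here $\nu\ge1$, and we can take $\nu=1$ if $\cK$ does not meet $\mathcal Z=\{\varphi=\varphi_x=0\}$. Recall that $|g^{(k)}|\ge1$ on an interval implies $|\{|g|\le\sigma\}|\le C_k\sigma^{1/k}$; see \cite{CCW}. Thus $|\cK\cap\{|\varphi|\le\sigma\}|\le C\sigma^{1/\nu}$ for $0<\sigma\le1$, and
\[
\|u-u_0^\tau\|_{L^1(\cK)}\le2\eta/\sigma+C\sigma^{1/\nu}.
\]
The choice $\sigma=\eta^{\nu/(\nu+1)}$ gives the estimate with $\gamma=1/(\nu+1)$.

If the analytic set $\mathcal Z$ were not discrete, it would contain an analytic arc, and hence either a segment $\{t=\text{const}\}$ or a graph $x=x(t)$. On a graph, suppose that $\partial_x^j\varphi=0$ for $j\le k$, where $k\ge1$. Differentiating $\partial_x^{k-1}\varphi=0$ along the graph and using the equation gives $\partial_x^{k+1}\varphi=0$. In both cases $\varphi(t,\cdot)\equiv0$ for some $t$. By the equation and analyticity $\varphi\equiv0$, a contradiction.
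\end{proof}

\section{Quantitative homogenization of norm-optimal controls}\label{sec:norm}

In this section $\eps$ is small and $\{\rho_1,\rho_2\}=\{1,\rho_\eps\}$, in either order. We write $A_j=A_{\rho_j}$, $s_j=s_{\rho_j}$ and $w=\sqrt\eps$. The symbol $*$ denotes convolution in time, and $\widehat F(\lambda)=\int e^{-\lambda t}F(t)\dd t$.

\subsection{An averaging operator}

Let $B(y)=\eps^{-1}(1-|y|/\eps)_+$. This is an even probability density whose Fourier transform has double zeros at the nonzero multiples of $2\pi/\eps$. Expanding $\rho_j$ in a Fourier series, we find that
\begin{equation}\label{eq:affine}
\int_\R B(y-y')\rho_j(y')p(y')\dd y'=p(y)\qquad\text{for every affine function }p .
\end{equation}
For $g\in L^\infty(0,L)$ define
\[
(Qg)(y)=\int B(y-y')\rho_1(y')g(y')\dd y'\qquad(\eps\le y\le L-\eps).
\]
Extend $Qg$ continuously to $[0,L]$, so that it is affine on the two remaining intervals and vanishes at $0$ and $L$. By \eqref{eq:affine}, $\|Qg\|_\infty\le\|g\|_\infty$. If $g$ vanishes outside $J$, then $Qg$ vanishes outside $J[\eps]$.

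\begin{lemma}\label{lem:Q}
Let $g\in L^\infty(0,L)$, and let $Z\in W^{2,\infty}(0,L)$ and $\phi\in W^{1,\infty}(0,L)$ vanish at $0$ and $L$. Then
\begin{align}
\|QZ-Z\|_\infty&\le C\eps^2\|Z''\|_\infty,\label{eq:Q1}\\
\Bigl|\int(Qg)\phi\rho_2-\int g\phi\rho_1\Bigr|&\le C\eps\|g\|_\infty\|\phi'\|_\infty,\label{eq:Q2}\\
\|A_2^{-1}Qg-A_1^{-1}g\|_\infty&\le C\eps^2\|g\|_\infty.\label{eq:Q3}
\end{align}
\end{lemma}

\begin{proof}
On $[\eps,L-\eps]$, \eqref{eq:Q1} follows from Taylor's formula and \eqref{eq:affine}. On the two end intervals, compare $Z$ with its affine interpolant.

Write $Qg(y)=\int_0^Lq(y,y')g(y')\rho_1(y')\dd y'$. Then $0\le q\le1/\eps$, and $q=0$ for $|y-y'|>2\eps$. Moreover $q=B(y-y')$ when $2\eps\le y'\le L-2\eps$. The difference in \eqref{eq:Q2} equals
\[
\int g\,(\phi^\sharp-\phi)\rho_1,\qquad\text{where }\phi^\sharp(y')=\int_0^Lq(y,y')\phi(y)\rho_2(y)\dd y .
\]
We have $|\phi^\sharp-\phi|\le C\eps\|\phi'\|_\infty$ everywhere. On $[2\eps,L-2\eps]$ this is due to \eqref{eq:affine}, and elsewhere both functions are that small. This proves \eqref{eq:Q2}.

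Now take for $\phi$ the Dirichlet Green function of $-\partial_y^2$ with pole $y_0$. The difference in \eqref{eq:Q2} is then $(A_2^{-1}Qg-A_1^{-1}g)(y_0)$. Here $|\phi'|\le1$ and $\phi$ is affine on each side of $y_0$. By \eqref{eq:affine}, $\phi^\sharp=\phi$ outside a set of measure at most $6\eps$. This gives \eqref{eq:Q3}.
\end{proof}

\subsection{Transfer of null controls}

Fix $\ell_0>0$ smaller than a quarter of the distance from any inner endpoint of $I$ to $\{0,1\}$, and let $C_1$ be given by Lemma \ref{lem:ratio}. Let $m$ be the probability density provided by Lemma \ref{lem:mult} for this $C_1$. It is supported in $[0,\delta]$, with $\delta\le C\eps$.

\begin{proposition}\label{prop:transfer}
Let $S=(L,J,\rho_1,T)$, $S^+=(L,J[\eps],\rho_2,T+\delta)$ and $\Gamma=J[\eps]\setminus J[\eps-w]$. If $u$ is a null control for $(S,f)$, then there is a null control $u^+$ for $(S^+,f)$ such that
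\begin{equation}\label{eq:transfer}
|u^+-m*Qu|\le C\eps\bigl(\|u\|_\infty+\|f\|\bigr)+C_*w\|u\|_\infty\chi_\Gamma .
\end{equation}
The constants $C$ and $C_*$ depend only on $K,I,\tau_1,\tau_2$.
\end{proposition}

\begin{proof}
\emph{Step 1. Construction at a fixed frequency.} Let $\lambda\in\Sigma$ and $g\in L^\infty(J)$. Put
\[
Z=(\lambda+A_1)^{-1}g,\qquad V=A_2^{-1}QA_1Z .
\]
By Lemmas \ref{lem:resolvent} and \ref{lem:Q},
\begin{equation}\label{eq:V}
(\lambda+A_2)V=Qg+\lambda(V-QZ),\qquad\|V-Z\|_\infty+\|V-QZ\|_\infty\le C\eps^2\|g\|_\infty .
\end{equation}
The error $\lambda(V-QZ)$ need not vanish outside $J[\eps]$, so we modify $V$ there.

Suppose that $\alpha$ is inner, and let $\alpha'=\alpha-\eps$. Fix a smooth function $\zeta$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Define $D\in W^{2,\infty}(0,L)\cap H_0^1(0,L)$ by
\[
D(y)=\begin{cases}
Z'(0)s_2(\lambda,y)-V(y),&y\le\alpha',\\[1mm]
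\bigl(D(\alpha')+(y-\alpha')D'(\alpha')\bigr)\,\zeta\bigl((y-\alpha')/w\bigr),&y>\alpha'.
\end{cases}
\]
If $\alpha=0$, put $D=0$. Define $\widetilde D$ in the same way at the right end, after the reflection $y\mapsto L-y$.

The function $W=V+D+\widetilde D$ satisfies $(\lambda+A_2)W=0$ outside $J[\eps]$. Hence, on all of $(0,L)$,
\begin{equation}\label{eq:W}
(\lambda+A_2)W=Qg+\cE_1(\lambda)g+\cE_2(\lambda)g,
\end{equation}
where
\[
\cE_1(\lambda)g=\chi_{J[\eps]}\,\lambda(V-QZ),\qquad\cE_2(\lambda)g=\chi_\Gamma\,(\lambda+A_2)(D+\widetilde D).
\]
Both $\cE_j$ are holomorphic on $\Sigma$, with values in $\mathcal L(L^\infty(J),L^\infty(0,L))$.

\emph{Step 2. Size of the errors.} We show that
\begin{equation}\label{eq:symbols}
\|\cE_1(\lambda)\|\le C\eps^{3/2}\mu(1+\eps\mu^2),\qquad
\|\cE_2(\lambda)\|\le C\eps\mu(1+\eps\mu^2)^2e^{C_1\psi(\mu)} .
\end{equation}
The first bound holds because $\|\cE_1(\lambda)\|\le C\eps^2\mu^2$ by \eqref{eq:V}.

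For the second, let $\|g\|_\infty=1$. On $(0,\alpha)$ we have $g=0$, so that $Z=Z'(0)s_1$. Thus on $[\alpha/2,\alpha']$
\[
D=(s_2/s_1-1)Z+(Z-V),\qquad(\lambda+A_2)D=-\lambda(V-QZ).
\]
Lemmas \ref{lem:resolvent} and \ref{lem:ratio}, together with \eqref{eq:V}, give on this interval
\[
|D|\le C\eps^2\mu e^{C_1\psi(\mu)},\qquad|D''|\le C\eps^2\mu^3e^{C_1\psi(\mu)} .
\]
Interpolation on an interval of length $c/\mu$ yields $|D'(\alpha')|\le C\eps^2\mu^2e^{C_1\psi(\mu)}$. Therefore, on $(\alpha',\alpha'+w)$,
\[
|(\lambda+A_2)D|\le C(\mu^2+w^{-2})\bigl(|D(\alpha')|+w|D'(\alpha')|\bigr)
\le C\eps\mu(1+\eps\mu^2)(1+w\mu)e^{C_1\psi(\mu)} .
\]
The same holds for $\widetilde D$ in the other layer, which proves \eqref{eq:symbols}.

For bounded $F$ supported in $[0,T]\times J$, let $E(F)$ be the inverse Fourier transform of
\[
H(\lambda)=\widehat m(\lambda)\bigl(\cE_1(\lambda)+\cE_2(\lambda)\bigr)\widehat F(\lambda),\qquad\lambda\in i\R .
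\]
It is real, depends linearly on $F$, and vanishes for $y\notin J[\eps]$. By \eqref{eq:symbols} and Lemma \ref{lem:mult},
\begin{equation}\label{eq:EF}
|E(F)|\le(C\eps+C_*w\chi_\Gamma)\|F\|_\infty .
\end{equation}
Also, \eqref{eq:product} gives $\|H(i\omega)\|_\infty\le C\eps(1+|\omega|)^{1/2}\|\widehat F(i\omega)\|_\infty$. So, if $F$ is smooth in $t\in\R$,
\begin{equation}\label{eq:EFsmooth}
|E(F)|\le C\eps\bigl(\|F\|_\infty+\|F_{tt}\|_\infty\bigr).
\end{equation}

\emph{Step 3. Controls which steer zero to zero.} Let $F$ be a null control for $(S,0)$. We claim that $F^+=m*QF+E(F)$ is a null control for $(S^+,0)$.

The state $z$ generated by $F$ is supported in $0\le t\le T$. For $g=\widehat F(\lambda)$ we have $Z=\widehat z(\lambda)$. Thus $Z$ extends to an entire function with values in $W^{2,\infty}$, of norm at most $C\mu^2\max\{1,e^{-T\operatorname{Re}\lambda}\}\|F\|_\infty$. The functions $V$, $D$, $\widetilde D$ and $W$ are obtained from $Z$ by operations which are entire in $\lambda$. So $H$ is entire, \eqref{eq:W} holds for all $\lambda\in\mathbb C$, and
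\[
\|H(\lambda)\|_\infty\le C_{\eps,F}\,e^{C\mu}\max\{1,e^{-(T+\delta)\operatorname{Re}\lambda}\}.
\]
By \eqref{eq:product}, $H$ is bounded and integrable on $i\R$. Apply the Phragm\'en--Lindel\"of principle to $H$ in the right half-plane and to $e^{(T+\delta)\lambda}H$ in the left one. This removes the factor $e^{C\mu}$. By the Paley--Wiener theorem, $E(F)$ is supported in $0\le t\le T+\delta$, and hence so is $F^+$.

By \eqref{eq:W}, $\widehat{F^+}(\lambda)=\widehat m(\lambda)(\lambda+A_2)W(\lambda)$ for all $\lambda$. If $(\lambda_k,e_k)$ is an eigenpair of $A_2$, it follows that $\int\widehat{F^+}(-\lambda_k)e_k\rho_2\dd y=0$. This is \eqref{eq:moment} for $(S^+,0)$.

\emph{Step 4. The initial state.} We need a null control for $(S,f)$ which is smooth in time. Let $b$ be a smooth probability density supported in $(0,T/4)$, obtained by scaling a fixed one. Since $\widehat b(-\lambda)\ge1$ for $\lambda\ge0$, the state $\widehat b(-A_1)^{-1}(f/\rho_1)$ has norm at most $C\|f\|$. Steer it to zero in time $T/4$ by a control $v_1$ with $\|v_1\|_\infty\le C\|f\|$. Testing with each exponential in \eqref{eq:moment} shows that $v=b*v_1$ is a null control for $(S,f)$. It is supported in $0\le t\le T/2$, and $\|v\|_\infty+\|v_{tt}\|_\infty\le C\|f\|$.

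Set $u^\flat=m*Qu+E(u)-E(v)$. By \eqref{eq:EF} for $u$ and \eqref{eq:EFsmooth} for $v$, it satisfies \eqref{eq:transfer}. Let $\varphi\in\cA(S^+)$ with $\|\varphi\|_{S^+}=1$. Then
\[
\iint u^\flat\varphi\rho_2=\iint(m*Qv)\varphi\rho_2=\iint v\varphi\rho_1+O(\eps\|f\|).
\]
The first equality is Step 3 for $F=u-v$. The second follows from $\delta\le C\eps$, Lemma \ref{lem:smooth} and \eqref{eq:Q2}.

Let $z_v$ be the state of $(S,f)$ under the control $v$. It vanishes at time $T/2$. Since $\varphi_{yy}=-\rho_2\varphi_t$,
\[
\iint v\varphi\rho_1+\int f\varphi(0)=\int_0^{T/2}\!\!\int_0^L(\rho_2-\rho_1)z_v\varphi_t
=\pm\int_0^{T/2}\!\!\int_0^L\theta'\,(z_v\varphi_t)_y .
\]
The energy estimate bounds $z_v$ in $L^2(0,T/2;H_0^1)$ by $C\|f\|$. By \eqref{eq:theta} and Lemma \ref{lem:smooth}, the last integral is $O(\eps\|f\|)$.

So $u^\flat$ satisfies \eqref{eq:moment} for $(S^+,f)$ up to a linear form of norm $O(\eps\|f\|)$. By the Hahn--Banach theorem, this form is cancelled by adding a control bounded by $C\eps\|f\|$. The sum is the required $u^+$.
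\end{proof}

\subsection{Proof of Theorem \ref{thm:norm}}

\begin{proof}[Proof of {\rm(i)}]
Let $\|z^0\|=1$ and $N=N_0(\tau)$. By \eqref{eq:cost} we may assume that $\eps$ is small. By \eqref{eq:reduction} it suffices to compare $N$ with $N'=\cN(S_\eps,z^0)$. All null controls in this proof are for the datum $z^0$. Put $\eta=C_*w$, so that $\eta\le1/2$ and $\eta w=C_*\eps$.

\emph{Step 1. The upper bound.} Proposition \ref{prop:lip} provides null controls $v_0$ for $(L_\eps,J_\eps[-\eps],1,\tau-\delta)$ and $v_1$ for $(L_\eps,J_\eps[-2w],1,\tau-\delta)$, with
\[
\|v_0\|_\infty\le N+C\eps,\qquad\|v_1\|_\infty\le N+Cw .
\]
Then $u=(1-\eta)v_0+\eta v_1$ is a null control for the first of these configurations, and $\|u\|_\infty\le N+C\eps$. Proposition \ref{prop:transfer} turns it into a null control $u^+$ for $S_\eps$, with $\Gamma=J_\eps\setminus J_\eps[-w]$. Outside $\Gamma$ we have $|u^+|\le N+C\eps$. On $\Gamma$ we have $Qv_1=0$, so that
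\[
|u^+|\le(1-\eta)\|v_0\|_\infty+\eta\|u\|_\infty+C\eps\le N+C\eps .
\]
Hence $N'\le N+C\eps$.

\emph{Step 2. The lower bound.} Apply Proposition \ref{prop:transfer} to an optimal control for $S_\eps$. We obtain a null control $u^+$ for $S^+=(L_\eps,J_\eps[\eps],1,\tau+\delta)$ with
\[
|u^+|\le(1+\eta\chi_\Gamma)N'+C\eps,\qquad\Gamma=J_\eps[\eps]\setminus J_\eps[\eps-w].
\]
By Proposition \ref{prop:lip}, $\cN(S^+,z^0)\ge N-C\eps$, and $S^+$ has a null control $v_1$ supported in $J_\eps[-w]$ with $\|v_1\|_\infty\le N+Cw$. The null control $(1-\eta)u^++\eta v_1$ is bounded by $N'+C\eps$ on $\Gamma$, and by $(1-\eta)N'+\eta N+C\eps$ elsewhere. Therefore
\[
N\le\max\{N',\,(1-\eta)N'+\eta N\}+C\eps .
\]
Since $\eta\le1/2$, this gives $N\le N'+2C\eps$.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
Choose $s\in(0,\tau)$ with $\cK\subset[0,s]\times\overline I$. For $j\in\{0,\eps\}$ put $y_j=\T_s^jz^0+\Phi_s^ju_\eps^\tau$. By \eqref{eq:cost} and \eqref{eq:MS}, $\|y_\eps\|\le C$ and $\|y_\eps-y_0\|\le C\eps$. The minimal norm is subadditive in the initial state. Using \eqref{eq:cost}, and then part (i) twice, we get
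\begin{equation}\label{eq:switch}
\begin{aligned}
N_0(\tau-s;y_0)&\le N_0(\tau-s;y_\eps)+C\eps\le N_\eps(\tau-s;y_\eps)+C\eps\\
&\le N_\eps(\tau;z^0)+C\eps\le N_0(\tau;z^0)+C\eps .
\end{aligned}
\end{equation}
So the restriction of $u_\eps^\tau$ to $(0,s)$ extends to a null control for $(S_0,z^0)$ bounded by $N_0(\tau)+C\eps$. Proposition \ref{prop:stab} gives \eqref{eq:controls} for $p=1$. The other exponents follow by interpolation with the uniform $L^\infty$ bound.
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
Since $a$ is not constant, there is $x_0\in(0,1)$ with $c_0=\int_0^{x_0}(a^{-1}-1)\ne0$. Let $\eps=\eps_n=1/(n+x_0)$, so that $L_\eps=1+c_0\eps$. For $j\in\{0,\eps\}$, let $\Lambda_j$ be the first eigenvalue of the elliptic operator in \eqref{eq:heat}.

\emph{Step 1. The first eigenvalue.} Let $e$ be the first eigenfunction of $A_{\rho_\eps}$ on $(0,L_\eps)$, with maximum $1$, and let $g(y)=\sin(\pi y/L_\eps)$. The function $e$ is positive, concave and bounded in $W^{2,\infty}$. In particular $\int eg\ge c$. Moreover
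\[
\Lambda_\eps\int\rho_\eps eg=\frac{\pi^2}{L_\eps^2}\int eg,\qquad\int(\rho_\eps-1)eg=\int\theta\,(eg)''=O(\eps^2).
\]
Since $\Lambda_0=\pi^2$, it follows that
\begin{equation}\label{eq:eigen}
\Lambda_0-\Lambda_\eps=2\pi^2c_0\eps+O(\eps^2).
\end{equation}

\emph{Step 2. Comparison uniformly in time.} In this step $\tau\ge2$ and the constants do not depend on $\tau$. Set
\[
n_j=e^{\Lambda_j\tau}N_j(\tau),\qquad b_j=e^{\Lambda_j\tau}\T^j_{\tau-1}z^0 .
\]
By \eqref{eq:MS}, $\|\T_1^\eps z^0-e^{-\pi^2}z^0\|\le C\eps$, and the second eigenvalue of the oscillating operator tends to $4\pi^2$. So the component of $z^0$ orthogonal to the first eigenfunction of that operator is $O(\eps)$. Hence
\[
b_\eps=e^{\Lambda_\eps}z^0+O(\eps)=b_0+O(\eps)\quad\text{in }L^2 .
\]
Consequently $n_j\le N_j(1;b_j)\le C$. Taking $\varphi=e^{\pi^2t}\sin\pi x$ in \eqref{eq:moment} gives $n_0\ge c$.

Let $\{j,k\}=\{0,\eps\}$ and $u=e^{\Lambda_j\tau}u_j^\tau$. By \eqref{eq:MS} and exponential stability, the states $y_i=b_i+\Phi^i_{\tau-1}u$, for $i=j,k$, are bounded and differ by $O(\eps)$. Part (i) in time $1$ gives
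\[
N_k(1;y_k)\le N_j(1;y_j)+C\eps\le n_j+C\eps .
\]
Using $u$ on $(0,\tau-1)$ and then an optimal control for $y_k$, we find that $n_k\le n_j+C\eps$. Thus $|n_\eps/n_0-1|\le C\eps$.

Finally, $N_\eps(\tau)/N_0(\tau)=e^{(\Lambda_0-\Lambda_\eps)\tau}n_\eps/n_0$. By \eqref{eq:eigen},
\begin{equation}\label{eq:lower}
\frac1{\eps_n}\Bigl|\frac{N_{\eps_n}(\tau)}{N_0(\tau)}-1\Bigr|\ge2\pi^2|c_0|\tau-C-o(1)\qquad(n\to\infty),
\end{equation}
locally uniformly in $\tau\ge2$. The limit of the right-hand side is positive for large $\tau$.
\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{sec:time}

We use the following facts from \cite[Theorems 3.2--3.4]{T}, whose hypotheses are verified in \cite[Proposition 4.1]{BT}. For $\eps\ge0$, the function $N_\eps$ is continuous, strictly decreasing, and tends to $0$ at infinity. Moreover $N_\eps(\tau_\eps^*(M))=M$ for every $M>0$. Thus $\tau_\eps^*$ is the inverse function of $N_\eps$, and $u_\eps^*(M)$ is the norm-optimal control in time $\tau_\eps^*(M)$.

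\begin{proof}[Proof of {\rm(i)}]
By \eqref{eq:main}, $|N_\eps-N_0|\le C\eps$ on $[\tau_0^*(2M_2),\tau_0^*(M_1/2)]$. For small $\eps$ it follows that
\[
N_\eps\bigl(\tau_0^*(M-C\eps)\bigr)\le M\le N_\eps\bigl(\tau_0^*(M+C\eps)\bigr),
\]
which is \eqref{eq:sandwich}. Hence
\begin{equation}\label{eq:modulus}
|\tau_\eps^*(M)-\tau_0^*(M)|\le\tau_0^*(M-C\eps)-\tau_0^*(M+C\eps).
\end{equation}
The integral of the right-hand side over $(M_1,M_2)$ is at most $2C\eps\,\tau_0^*(M_1/2)$. This is the first bound in \eqref{eq:L1Linf}.

For the second, let $M\in[M_1,2M_2]$ and let $\eta>0$ be small. The control $(1-\eta)u_0^*(M)$ leaves a state of norm at most $\eta\|z^0\|$. By \eqref{eq:cost}, this state is steered to zero in an additional time $C/|\log\eta|$ by a control bounded by $M_1/2$. Thus $\tau_0^*((1-\eta)M)\le\tau_0^*(M)+C/|\log\eta|$, and we conclude with \eqref{eq:modulus}.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
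Let $\mathcal M$ be the set of those $M$ for which $\tau_0^*(M')-\tau_0^*(M)=O(|M'-M|)$ as $M'\to M$. It has full measure, because a monotone function is differentiable almost everywhere. For $M\in\mathcal M$, \eqref{eq:modulus} gives the rate $O(\eps)$.

Let $\sin k\pi x$ be the lowest mode present in $z^0$, and put $\lambda=k^2\pi^2$ and $\lambda'=(k+1)^2\pi^2$. For $0<d\le1$, switching the control off during $(0,d)$ shows that
\[
N_0(\tau+d;z^0)\le N_0(\tau;\T_d^0z^0)\le e^{-\lambda d}N_0(\tau;z^0)+N_0\bigl(\tau;(\T_d^0-e^{-\lambda d})z^0\bigr).
\]
If $z^0$ is an eigenfunction, the last term vanishes. In general, for $\tau\ge2$, it is at most
\[
C\|\T^0_{\tau-1}(\T_d^0-e^{-\lambda d})z^0\|\le Cd\,e^{-\lambda'\tau}.
\]
On the other hand, \eqref{eq:moment} with $\varphi=e^{\lambda t}\sin k\pi x$ gives $N_0(\tau)\ge ce^{-\lambda\tau}$. Therefore
\[
N_0(\tau+d)\le(1-cd)N_0(\tau)\qquad(0<d\le1)
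\]
for all large $\tau$, and for all $\tau>0$ if $z^0$ is an eigenfunction. The inverse function $\tau_0^*$ is locally Lipschitz on the corresponding range of $M$. This proves the assertions about $\mathcal M$.

It remains to treat the controls. Let $M\in\mathcal M$ and $\tau=\tau_0^*(M)$. Define $s$, $y_0$ and $y_\eps$ as before \eqref{eq:switch}, with $u_\eps^*(M)$ in place of $u_\eps^\tau$. Since $\tau_\eps^*(M)=\tau+O(\eps)$, Proposition \ref{prop:lip} and \eqref{eq:main} give
\[
N_0(\tau-s;y_0)\le N_0(\tau_\eps^*(M)-s;y_\eps)+C\eps\le N_\eps(\tau_\eps^*(M)-s;y_\eps)+C\eps\le M+C\eps .
\]
As $M=N_0(\tau)$, Proposition \ref{prop:stab} applies as in the proof of Theorem \ref{thm:norm}(ii).
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
Take $M$ so small that $2\pi^2|c_0|\tau_0^*(M)$ exceeds the constant $C$ in \eqref{eq:lower} and $\tau_0^*(M)>2$. By part (i), $t_n=\tau^*_{\eps_n}(M)$ tends to $\tau_0^*(M)$. For large $n$, \eqref{eq:lower} and Proposition \ref{prop:lip} give
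\[
c\eps_n\le|N_{\eps_n}(t_n)-N_0(t_n)|=|N_0(\tau_0^*(M))-N_0(t_n)|\le C|t_n-\tau_0^*(M)|.\qedhere
\]
\end{proof}

\appendix
\section{Appendix: A multiplier with short support}

The mollifier must compensate the factor $e^{C_1\psi(\mu)}$ of Lemma \ref{lem:ratio} and have a support of length $O(\eps)$. We use the classical infinite convolution of box functions \cite[Section 1.3]{H}, with widths adapted to $\psi$.

\begin{lemma}\label{lem:mult}
Let $C_1>0$. For small $\eps$ there is a probability density $m$, supported in $[0,\delta]$ with $\delta\le C\eps$, with the following property. Let $\cE:\Sigma\to\mathcal L(L^\infty(J),L^\infty(0,L))$ be holomorphic, with
\[
\|\cE(\lambda)\|\le\mu(1+\eps\mu^2)^2e^{C_1\psi(\mu)} .
\]
Then
\begin{equation}\label{eq:product}
\|\widehat m(\lambda)\cE(\lambda)\|\le C\mu(1+\eps\mu^2)^{-4}\qquad(\lambda\in\Sigma,\ |\operatorname{Re}\lambda|\le1/\eps).
\end{equation}
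Moreover, for every $F\in L^\infty(\R\times J)$ with bounded support,
\begin{equation}\label{eq:multbound}
\sup_{t\in\R}\Bigl\|\int_\R e^{i\omega t}\,\widehat m(i\omega)\cE(i\omega)\widehat F(i\omega)\dd\omega\Bigr\|_\infty\le C\eps^{-1/2}\|F\|_\infty .
\end{equation}
The constant $C$ depends only on $K$ and $C_1$.
\end{lemma}

\begin{proof}
\emph{Step 1. Construction of $m$.} For $j\ge1$ define $\mu_j$ by $C_1\psi(\mu_j)=j$, that is,
\[
\mu_j=\max\bigl\{(j/(C_1\eps^2))^{1/3},\ j/C_1\bigr\}.
\]
For small $\eps$ we have $\mu_j^2\ge2$. Put $h_j=12/\mu_j^2$. Then
\[
\sum_{j\ge1}h_j\le C\sum_{j\le1/\eps}\eps^{4/3}j^{-2/3}+C\sum_{j>1/\eps}j^{-2}\le C\eps .
\]
Let $m$ be the convolution of the uniform densities on all the intervals $[0,h_j]$ and of six uniform densities on $[0,\eps]$. Its support lies in $[0,\delta]$, where $\delta=6\eps+\sum h_j$.

The uniform density on $[0,h]$ has Laplace transform $(1-e^{-\lambda h})/(\lambda h)$, of modulus at most
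\[
e^{h|\operatorname{Re}\lambda|}\min\{1,2/(h|\lambda|)\}.
\]
If $\mu_j\le\mu$, then $h_j|\lambda|\ge6>2e$. There are $\lfloor C_1\psi(\mu)\rfloor$ such indices $j$. Consequently
\[
|\widehat m(\lambda)|\le C(1+\eps\mu^2)^{-6}e^{-C_1\psi(\mu)}\qquad(|\operatorname{Re}\lambda|\le1/\eps),
\]
which gives \eqref{eq:product}.

\emph{Step 2. The kernel.} Let $R(\omega)=\widehat m(i\omega)\cE(i\omega)$, and suppose that $1+|\omega|$ is comparable to $2^n$, with $n\ge0$. Apply Cauchy's inequalities and \eqref{eq:product} on the disc of centre $i\omega$ and radius $c\min\{2^n,1/\eps\}$. This gives
\[
\|R^{(k)}(\omega)\|\le C2^{n/2-nk}(1+\eps2^n)^{-2}\qquad(k=0,1,2).
\]
Split $R$ by a smooth dyadic partition of unity. After two integrations by parts, the inverse Fourier transform of the $n$-th piece has operator norm at most
\[
C2^{n/2}(1+\eps2^n)^{-2}\,\frac{2^n}{1+4^nt^2}.
\]
Hence the inverse Fourier transform of $R$ has $L^1$ norm at most
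\[
C\sum_{n\ge0}2^{n/2}(1+\eps2^n)^{-2}\le C\eps^{-1/2}.
\]
This proves \eqref{eq:multbound} when $F$ is continuous in time with values in $L^\infty(J)$. For general $F$, mollify in time and pass to the limit by dominated convergence, using that $\|R\|$ is integrable.
\end{proof}

\end{document}
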